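# A Square-Root Law for Barzilai–Borwein Half Thresholding on Supports with Two Gram Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract** The Barzilai–Borwein gradient method converges R-superlinearly from almost every start on a strictly convex quadratic with two distinct eigenvalues. We ask whether this property survives in the half thresholding algorithm of Wu, Sun and Li. We consider noiseless $L_2$–$L_{1/2}$ problems whose Gram matrix on the support of the signal has two distinct eigenvalues $q_1>q_2>0$. The regularization parameter $\rho$ is small, and the start is a nondegenerate point on that support within $O(\rho)$ of the solution. We impose conditions that keep the line search and the safeguards inactive. If the Gram matrix commutes with the Hessian of the penalty, the convergence is R-superlinear. Otherwise, if $q_1/q_2<(\sqrt2+\sqrt6)/2$, a random start gives only linear convergence, with probability tending to one as $\rho\to0$. The convergence factor is then asymptotic to an explicit multiple of the square root of the norm of the commutator. For two-sparse signals with $q_1/q_2\ge5/2$ and nonresonant $\rho$, this law acquires an unbounded correction, whose exponent we determine to leading order.

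**Keywords** $L_{1/2}$ regularization · Half thresholding · Barzilai–Borwein steplength · Superlinear convergence · Convergence factor

**Mathematics Subject Classification** 65K05 · 90C26 · 65F22

## 1 Introduction

This paper is concerned with the $L_2$–$L_{1/2}$ problem

$$\min_{x\in R^n}F(x)=\frac12\|Ax-b\|^2+\rho\sum_{i=1}^n|x_i|^{1/2},\tag{1.1}$$

where $A\in R^{m\times n}$, $b\in R^m$, $\rho>0$ and $\|\cdot\|$ is the Euclidean norm. Xu et al. [10] expressed the proximal map of the penalty in closed form and built the iterative half thresholding algorithm on it. Wu, Sun and Li [9] equipped that algorithm with the Barzilai–Borwein (BB) steplength [1] and a nonmonotone line search [4]. For the resulting method, called BBIHTA, they proved that accumulation points are stationary and that the complexity is $O(\varepsilon^{-2})$. In discussing their steplength they recall its superlinear convergence on planar quadratics [9, Remark 2.1], but they establish no local rate for BBIHTA.

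Much is known about the rate when there is no penalty. Barzilai and Borwein [1] proved the planar result by means of a linear recurrence for the logarithm of the slope of the gradient. Dai [2] refined this analysis and showed that a strongly contracting step occurs among any three consecutive steps. These results cover every Hessian with two distinct eigenvalues, because the iterates then stay in a plane. Dai and Liao [3] proved R-linear convergence in every dimension. Recently, Li, Jiang and Hong [7] showed that superlinear convergence fails on an open set of quadratics in each dimension at least four, and Yang and Yuan [11] determined the worst-case asymptotic rate.

For the penalized problem, Zeng et al. [12] and Hu et al. [5] proved linear convergence of proximal gradient iterations near local minimizers. Qian and Pan [8] obtained rates for nonmonotone descent methods under the Kurdyka–Łojasiewicz property. These results bound the error from above. They do not decide whether BBIHTA is superlinear in the situation where the classical theory would suggest it, and to our knowledge this question has not been studied.

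We answer it for small $\rho$. Let $b=Ax^*$, and suppose that the Gram matrix $Q$ of the columns on the support of $x^*$ has exactly two distinct eigenvalues $q_1>q_2>0$. This holds for a generic pair of columns and for any number of linearly independent, nonorthogonal, equicorrelated columns. Let $\bar x$ be the stationary point near $x^*$ with the same support, and let $-D$ be the Hessian of the penalty at $\bar x$ on that support. Put

$$\kappa=\frac{q_1}{q_2},\qquad \Delta=q_1-q_2,\qquad \delta=\frac{\|QD-DQ\|}{\Delta},\qquad \theta=\frac{\Delta\,\delta^{1/2}}{(q_1q_2)^{3/4}}.\tag{1.2}$$

We consider starts on the support within $O(\rho)$ of $\bar x$, as produced by continuation in $\rho$. Under the nondegeneracy and line search conditions of Assumption 2.1, we prove the following.

1. If $\delta=0$, BBIHTA converges R-superlinearly (Theorem 3.1).
2. If $\delta\ne0$ and $\kappa<\kappa_*=(\sqrt2+\sqrt6)/2\approx1.93$, the root convergence factor is $(1+o(1))\theta$ as $\rho\to0$, for generic starts and away from explicit resonances (Theorem 4.1). A random start avoids the resonances with probability tending to one (Proposition 5.1).
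3. If $\delta\neq0$, the signal is two-sparse and $\kappa\ge5/2$, then away from resonances the factor is $\delta^{1/2-(1+o(1))/(4\log_2\log(1/\delta))}$ (Theorem 4.2).

Typically $\delta$ has order $\rho$, so $\theta$ has order $\rho^{1/2}$. The linear rate is caused by the implicit treatment of the penalty, which leaks a fraction of order $\delta$ of each step into the other eigenspace. The oscillation of slopes found in [1] then saturates, and a pair of quadratic maps takes over. The number $\kappa_*$ comes from an invariant interval of these maps.

Section 2 states the algorithm and derives an exact recurrence for its steps. Section 3 proves convergence and settles the commuting case. Section 4 computes the convergence factor. Section 5 shows that resonances are rare and gives an example.

## 2 Preliminaries and the Algorithm

For $\lambda>0$, the half thresholding step $T_\lambda(x)$ minimizes

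$$\frac\lambda2\|z-y\|^2+\rho\sum_i|z_i|^{1/2}\quad\text{over }z,\qquad\text{where } y=x-A^T(Ax-b)/\lambda .$$

We need only one fact from its closed form: the $i$th entry vanishes if $|y_i|<\frac32(\rho/\lambda)^{2/3}$ (see [10] or [9, Lemma 2.2]). A point is stationary if the partial derivatives of $F$ vanish on its support.

**Algorithm 2.1** (BBIHTA [9]) Choose $x^0$, $0<\lambda_{\min}\le\lambda_0\le\lambda_{\max}$, $\gamma\in(0,1)$, $1<\sigma_1<\sigma_2$ and an integer $M\ge0$. For $k=0,1,\dots$:

*Step 1.* Stop if $x^k$ is stationary.

*Step 2.* Set $x^{k+1}=T_{\lambda_k}(x^k)$ and $s^k=x^{k+1}-x^k$.

*Step 3.* Unless
$$F(x^{k+1})\le\max_{0\le j\le\min(k,M)}F(x^{k-j})-\gamma\|s^k\|^2,\tag{2.1}$$
multiply $\lambda_k$ by a number in $[\sigma_1,\sigma_2]$ and return to Step 2.

*Step 4.* Let $\lambda_{k+1}$ be the projection of $\|As^k\|^2/\|s^k\|^2$ onto $[\lambda_{\min},\lambda_{\max}]$.

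A run that stops is extended as a constant sequence.

Throughout, $b=Ax^*$, $S$ is the support of $x^*$, and $Q=A_S^TA_S$ has exactly two distinct eigenvalues $q_1>q_2>0$. The eigenspaces are $V_1,V_2$, with orthogonal projections $P_1,P_2$. After changing signs of columns we may assume $x_i^*>0$ on $S$. Vectors supported on $S$ are identified with elements of $R^S$, and their powers are taken entrywise.

The parameter $\rho$ is always sufficiently small. Constants denoted by $C$, or implied by $O(\cdot)$, are independent of $\rho$ and of the iteration index. We write $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$.

By the implicit function theorem, the equation

$$Q(\bar x-x^*)+\tfrac\rho2\,\bar x^{-1/2}=0\tag{2.2}$$

has a unique solution $\bar x=\bar x(\rho)$ near $x^*$, and this solution is analytic in $\rho$. Set

$$D=\tfrac\rho4\operatorname{diag}(\bar x^{-3/2}),\qquad E=P_2DP_1 .$$

Since $QD-DQ=\Delta(E^T-E)$, the number $\delta$ in (1.2) equals $\|E\|$. Let $\mathcal G$ be the graph on $S$ that joins $i\ne j$ when $Q_{ij}\ne0$.

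**Proposition 2.1** *Exactly one of the following cases holds.*

(i) *The signal $x^*$ is nonconstant on some connected component of $\mathcal G$. Then $\delta\asymp\rho$.*

(ii) *The signal is constant on each component, but the row sums of $Q$ are not. Then $\delta\asymp\rho^2$.*

(iii) *Both are constant on each component. Then $\delta=0$.*

*In cases* (i) *and* (ii), *$E/\delta=E_*+O(\rho)$ for a fixed map $E_*:V_1\to V_2$ of norm one.*

*Proof* We have $(QD-DQ)_{ij}=\frac\rho4Q_{ij}(\bar x_j^{-3/2}-\bar x_i^{-3/2})$, which proves (i).

In the other cases, (2.2) splits over the components. On a component $B$ where $x^*$ has the value $\xi$, it gives

$$\bar x_B=\xi\mathbf 1-\tfrac\rho2\xi^{-1/2}Q_{BB}^{-1}\mathbf 1+O(\rho^2).$$

If $\mathbf 1$ is not an eigenvector of $Q_{BB}$, then $Q_{BB}^{-1}\mathbf 1$ takes different values at the ends of some edge. This proves (ii). If $\mathbf 1$ is an eigenvector for every $B$, then (2.2) has a solution near $x^*$ that is constant on each component, and uniqueness proves (iii). The last assertion follows from the analyticity of $E$ in $\rho$. □

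Let $\mathcal B=\{x\in R^S:\|x-\bar x\|\le\rho^{3/4}\}$.

**Lemma 2.1** *Let $x=\bar x+e\in\mathcal B$ and $\lambda\in[q_2,q_1]\cup\{\lambda_0\}$. Then $x^+=T_\lambda(x)$ has support $S$, and $s=x^+-x$ satisfies*

$$\lambda s+Q(x-x^*)+\tfrac\rho2(x^+)^{-1/2}=0,\qquad s=-Qe/\lambda+O(\rho\|e\|).\tag{2.3}$$

*In particular, $\|s\|\asymp\|e\|$. Moreover,*

$$F(x)-F(\bar x)=\tfrac12e^TQe+O(\rho\|e\|^2).\tag{2.4}$$

*Proof* Since $y=x^*+O(\rho^{3/4})$, its entries outside $S$ are below the threshold. For $i\in S$, comparison with $z_i=y_i$ gives $\frac\lambda2(x_i^+-y_i)^2\le\rho|y_i|^{1/2}$. Hence $x_i^+=x_i^*+o(1)>0$, and the first equation in (2.3) is the optimality condition. Subtracting (2.2) gives $\lambda s+Qe=O(\rho\|e+s\|)$, which implies the second equation. Taylor's formula gives (2.4). □

We first study the *free run*, in which Step 3 is omitted. Theorem 3.1 will show that it is the actual run. Assume $[q_2,q_1]\subset[\lambda_{\min},\lambda_{\max}]$, so that the projection in Step 4 is inactive for steps in $R^S$. Write

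$$e^k=x^k-\bar x,\qquad s^k=(u_k,v_k)\in V_1\oplus V_2,\qquad t_k=\frac{\|v_k\|}{\|u_k\|}\in[0,\infty],\qquad L_k=\log t_k,$$

$$D_k=\frac\rho4\int_0^1\operatorname{diag}\big((x^k+\tau s^k)^{-3/2}\big)\,d\tau,\qquad E_k=P_2D_kP_1,\qquad\delta_k=\|E_k\|.$$

While the iterates are in $\mathcal B$, we have $D_k=O(\rho)$ and $E_k-E=O(\rho\|e^k\|)$.

**Lemma 2.2** *Let $k\ge1$, $x^0,\dots,x^{k+1}\in\mathcal B$ and $s^k\ne0$. Put $p=(p_1,p_2)=(\lambda_kI-Q)s^k$ and $\lambda=\lambda_{k+1}$. Then*

$$\lambda=\frac{q_1+q_2t_k^2}{1+t_k^2},\qquad p=\frac{\Delta}{1+t_{k-1}^2}\big(-t_{k-1}^2u_k,\ v_k\big),\tag{2.5}$$

*with the limiting interpretation for infinite slopes, and*

$$\begin{aligned}\lambda u_{k+1}&=(I+O(\rho))p_1+\lambda^{-1}\big(E_{k+1}^T+O(\rho\delta_{k+1})\big)p_2,\\ \lambda v_{k+1}&=(I+O(\rho))p_2+\lambda^{-1}\big(E_{k+1}+O(\rho\delta_{k+1})\big)p_1.\end{aligned}\tag{2.6}$$

*In particular, $\|s^{k+1}\|=(1+O(\rho))\|p\|/\lambda$.*

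*Proof* Formula (2.5) restates Step 4. Subtracting the optimality conditions (2.3) of two consecutive steps gives

$$(\lambda_{k+1}I-D_{k+1})s^{k+1}=(\lambda_kI-Q)s^k.$$

Expand the inverse of the left-hand matrix in a Neumann series. By the product rule for the commutator with $P_1$, the off-diagonal blocks of $D_{k+1}^j$ have norm at most $j\delta_{k+1}\|D_{k+1}\|^{j-1}$. Summing over $j$ gives (2.6). □

When $p\ne0$, we denote its slope by

$$r_k=\|p_2\|/\|p_1\|=t_k/t_{k-1}^2 .$$

Fix $d\in R^S$ with $P_1d\ne0$ and $P_2d\neq0$, and let $\lambda_0\notin\{q_1,q_2\}$. The *reference run* $\{\hat e^k\}$ is the BB gradient method for $\frac12e^TQe$ without line search, started from $\hat e^0=d$ with steplength $1/\lambda_0$. It obeys the recurrence above with $D_k=0$. Its logarithmic slopes therefore satisfy the recurrence of [1],

$$\hat L_0=\log\frac{q_2\|P_2d\|}{q_1\|P_1d\|},\qquad\hat L_1=\hat L_0+\log\left|\frac{\lambda_0-q_2}{\lambda_0-q_1}\right|,\qquad\hat L_{k+1}=\hat L_k-2\hat L_{k-1}.\tag{2.7}$$

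The positive definite form $\hat L_k^2-\hat L_k\hat L_{k-1}+2\hat L_{k-1}^2$ doubles at each step. Thus, unless $\hat L_0=\hat L_1=0$,

$$\max\{|\hat L_{k-1}|,|\hat L_k|\}\asymp2^{k/2}.\tag{2.8}$$

**Assumption 2.1** The vector $d$ and the parameters of the algorithm do not depend on $\rho$, and:

(i) $[q_2,q_1]\subset[\lambda_{\min},\lambda_{\max}]$, $\lambda_0\notin\{q_1,q_2\}$, $M\ge4$ and $\gamma<q_2/2$.

(ii) $x^0\in R^S$ and $x^0=\bar x+\rho d+O(\rho^2)$, where $P_1d\ne0$, $P_2d\ne0$ and $(\hat L_0,\hat L_1)\ne(0,0)$.

(iii) Every step of the reference run satisfies (2.1) strictly, with $\frac12e^TQe$ in place of $F$.

*Remark 2.1* Continuation as in [9], with the previous stage solved exactly, starts from $\bar x(10\rho)$. This point has the form in (ii) with $d=-\frac92Q^{-1}(x^*)^{-1/2}$.

A reference step $s$ with parameter $\lambda$ decreases $\frac12e^TQe$ by $\lambda\|s\|^2-\frac12s^TQs$. Hence (iii) is automatic if

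$$\min\{\lambda_0,q_2\}>q_1/2+\gamma.\tag{2.9}$$

Remark 3.1 gives starts that satisfy (iii) for arbitrary $\kappa$.

## 3 The Convergence of BBIHTA

We begin with a perturbed form of Dai's three-step observation [2].

**Lemma 3.1** *Let $H\ge4$. Suppose that $x^0,\dots,x^{j+4}\in\mathcal B$, $s^{j+3}\ne0$, $|L_j|\ge H$, and $\delta_i\le q_2e^{-4H}$ for $j\le i\le j+3$. Then:*

(a) *$|L_i|\ge5H/4$ for some $i\in\{j+1,j+2,j+3\}$;*

(b) *$\|s^{i+1}\|\le Ce^{-H/4}\|s^i\|$ for some $i\in\{j+1,j+2,j+3\}$, with $C$ independent of $H$.*

*Proof* Let $k\in\{j+1,j+2\}$ and $0\le h\le4H$. If $r_k\le e^{-h}$, then (2.6) gives $t_{k+1}\le(2+O(\rho))e^{-h}$. Thus

$$L_k-2L_{k-1}\le-h\quad\Longrightarrow\quad L_{k+1}\le1-h.\tag{3.1}$$

The same holds for $-L$ in place of $L$, so we may assume $L_j\ge H$. Write $\ell=L_{j+1}$.

(a) If $|\ell|<5H/4$, then $L_{j+2}\le\ell-2H+1$ by (3.1). If also $L_{j+2}>-5H/4$, then $\ell>3H/4-1$, and so $L_{j+2}-2\ell<2-11H/4$. By (3.1), $L_{j+3}\le3-11H/4\le-5H/4$.

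(b) By (2.5), it suffices to find $i$ such that $L_{i-1}$ and $L_i$ have the same sign and moduli at least $H/4$. If $\ell\ge H/4$, take $i=j+1$. Otherwise (3.1) gives $L_{j+2}\le1-7H/4\le-H$. If $\ell\le-H/4$, take $i=j+2$. In the remaining case $L_{j+2}-2\ell\le-H/2$, so $L_{j+3}\le-H/4$ and we take $i=j+3$. □

Define the lower and upper convergence factors

$$R_-=\liminf_{k\to\infty}\|x^k-\bar x\|^{1/k},\qquad R_+=\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}.$$

The convergence is R-superlinear when $R_+=0$.

**Theorem 3.1** *Let Assumption 2.1 hold. For all sufficiently small $\rho$, Algorithm 2.1 never backtracks, and*

$$\|x^k-\bar x\|\le C\rho\,2^{-k/5},\qquad R_+\le C\delta^{1/80}.\tag{3.2}$$

*In particular, the convergence is R-superlinear if $Q$ and $D$ commute.*

*Proof* Choose $\vartheta\in(0,\frac12]$ with $q_1\vartheta^2+\gamma(1+\vartheta)^2<q_2/2$. Let $H_0$ be a large constant. By (2.8), there is $k_0$ with $|\hat L_{k_0}|>H_0$.

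For each fixed $k$, Lemma 2.1 and induction give $e^k/\rho=\hat e^k+O(\rho)$ along the free run. Hence $|L_{k_0}|\ge H_0$. Also, the iterates up to $x^{k_0+5}$ are within $O(\rho)$ of $\bar x$, and they pass the test (2.1) by (2.4) and Assumption 2.1(iii).

We show by induction that

$$\|e^{k+5}\|\le\vartheta\|e^k\|\qquad(k>k_0).\tag{3.3}$$

The induction hypothesis bounds $e^0,\dots,e^{k+4}$ uniformly by $O(\rho)$. One step increases the error by at most a constant factor, so $x^{k+5}\in\mathcal B$. We may assume $e^{k+5}\ne0$. Repeated use of Lemma 3.1(a) yields $j\in\{k-1,k,k+1\}$ with $|L_j|\ge H_0$. By Lemma 3.1(b), one of the ratios $\|s^{i+1}\|/\|s^i\|$ with $k\le i\le k+4$ is at most $Ce^{-H_0/4}$. The other four are bounded. Since $\|s^i\|\asymp\|e^i\|$, this proves (3.3) when $H_0$ is large enough.

Let $m_k=\max_{k\le i\le k+4}\|e^i\|$. By (3.3) and (2.4),

$$F(x^{k+5})-F(\bar x)+\gamma\|s^{k+4}\|^2\le\big(q_1\vartheta^2+\gamma(1+\vartheta)^2\big)m_k^2\le\max_{k\le i\le k+4}F(x^i)-F(\bar x).$$

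As $M\ge4$, every step is accepted. The first bound in (3.2) follows from (3.3).

Finally, let $H\ge H_0$ satisfy $\delta<q_2e^{-4H}$. Since $\delta_k\to\delta$, Lemma 3.1 eventually applies at every level between $H_0$ and $H$, unless the run stops. Part (a) raises $|L_j|$ to the level $H$. The proof of (3.3) then gives $R_+^5\le Ce^{-H/4}$. Let $H$ increase to $\frac14\log(q_2/\delta)$, or to infinity if $\delta=0$. □

*Remark 3.1* For any $\kappa$, Assumption 2.1(iii) follows from (i) if $\lambda_0>q_2/2+\gamma$ and the direction of $d$ is close enough to $V_2$, with $P_1d\neq0$. Indeed, the first step then passes by Remark 2.1. Both $\hat L_0$ and $\hat L_1$ are large, so $\|\hat e^i\|\le\vartheta\|\hat e^1\|$ for $2\le i\le6$. The proof above, with $D_k=0$ and $k_0=0$, covers these and all later steps.

## 4 The Convergence Factor of BBIHTA

In this section Assumption 2.1 holds and $\delta\ne0$. Let $W_1\subset V_1$ and $W_2\subset V_2$ be the singular subspaces of $E_*$ for the singular value one. Let $\sigma<1$ be the next singular value, or zero if there is none.

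**Assumption 4.1** The vector $d$ is orthogonal neither to $W_1$ nor to $W_2$.

This holds for almost every $d$, and it follows from Assumption 2.1 when $|S|=2$.

Put $\Lambda=\log(1/\delta)$, and let $K$ be the first index with $|\hat L_K|>\Lambda$. By (2.8), $2^{K/2}\asymp\Lambda$. The *resonance margin* is

$$\mu=\mu(\Lambda)=\min\Big\{\min_{k\le K}\big||\hat L_k|-\Lambda\big|,\ \inf_{j\ge0}\big||\hat L_{K-1}|-(1-2^{-j})\Lambda\big|\Big\}.\tag{4.1}$$

It is determined by $\Lambda$ and the explicit sequence (2.7). **Throughout this section, $\rho\to0$ along a sequence on which $\mu\to\infty$.**

Set $\varepsilon=\mu^{-1/6}$. By (3.2) and Proposition 2.1, $E_k/\delta=E_*+O(\rho+2^{-k/5})$. In particular, $\delta_k=O(\delta)$ for all $k$. Since $\mu\le\Lambda$ and $2^{-K/5}\asymp\Lambda^{-2/5}$,

$$\rho+e^{-\mu}+\sup_{k\ge K}\|E_k/\delta-E_*\|=o(\varepsilon^2).\tag{4.2}$$

All angles below are angles between lines. From (2.6) and (4.2) we obtain the following *saturation rule*. If $k\ge K-1$ and $r_k=O(\varepsilon^2\delta)$, then

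$$\angle(u_{k+1},u_k)=O(\rho),\qquad v_{k+1}=\frac{\delta}{\lambda_{k+1}}E_*u_{k+1}+O(\varepsilon^2\delta\|u_{k+1}\|).\tag{4.3}$$

This rule and the statements below have mirror images, obtained by exchanging $(u,q_1,E_*,t,r,\kappa)$ with $(v,q_2,E_*^T,1/t,1/r,1/\kappa)$.

For $0\ne w\in V_i$, let $a(w)$ be the tangent of the angle between $w$ and $W_i$. Fix $a_0>\max\{a(P_1d),a(P_2d)\}$. If $u\in V_1$ and $a(u)\le a_0$, then

$$a(E_*u)\le\sigma a(u),\qquad(1+a(u)^2)^{-1/2}\le\|E_*u\|/\|u\|\le1.\tag{4.4}$$

**Definition 4.1** An index $k\ge K$ has *type 1* if

$$t_{k-1}\le\varepsilon,\qquad\|v_k-\delta E_*u_k/q_1\|\le\varepsilon\delta\|u_k\|,\qquad a(u_k)\le a_0.$$

Its *gain* is $c=\|E_*u_k\|/\|u_k\|$ and its *parameter* is $z=q_2t_{k-1}/(c\delta)$. *Type 2* is the mirror image.

By (4.4), gains are bounded away from zero.

**Lemma 4.1** *Let $k$ have type 1, gain $c$ and parameter $z$.*

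(a) *If $z^2\delta\le\varepsilon^2$, then $k'=k+2$ has type 2. Its parameter is*

$$z'=\big(1-\omega+\omega(1-\kappa^2z^2)^2\big)^{1/2}+O(\varepsilon(1+z^2))\tag{4.5}$$

*for some $\omega\in[c^2,1]$, and*

$$\|s^{k+2}\|=(1+O(\varepsilon))\frac{\Delta^2c\,\delta}{q_1^2q_2}\|s^k\|.\tag{4.6}$$

(b) *If $z^2\delta\ge\varepsilon^{-2}$, then $k'=k+3$ has type 2 with parameter $1+O(\varepsilon)$, and $\|s^{k+3}\|\asymp\delta\|s^k\|$.*

*In both cases $a(v_{k'})\le\sigma a(u_k)+O(\varepsilon)$.*

*Proof* Let $u=u_k/\|u_k\|$, $v=E_*u/c$ and $c'=\|E_*^Tv\|$. Then $u^TE_*^Tv=c$, so $c\le c'\le1$. Also $t_k\asymp\delta$ and $\lambda_{k+1}=q_1+O(\delta^2)$.

(a) Substituting Definition 4.1 into (2.5) and (2.6) gives

$$v_{k+1}=\alpha\,(v+O(\varepsilon)),\qquad u_{k+1}=\frac{\alpha\delta}{q_1}\Big(E_*^Tv-\kappa^2z^2c\,u+O(\varepsilon(1+z^2))\Big),$$

where $\alpha=\Delta c\delta\|u_k\|/q_1^2$. Moreover,

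$$\|E_*^Tv-\kappa^2z^2c\,u\|^2=c'^2-c^2+c^2(1-\kappa^2z^2)^2.\tag{4.7}$$

Hence $1/t_{k+1}=O(\varepsilon^2)$, $\lambda_{k+2}=q_2+O(\varepsilon^4)$ and $1/r_{k+1}=t_k^2/t_{k+1}=O(\varepsilon^2\delta)$. The mirror image of (4.3) now gives

$$\angle(v_{k+2},v)=O(\varepsilon),\qquad u_{k+2}=\delta E_*^Tv_{k+2}/q_2+O(\varepsilon^2\delta\|v_{k+2}\|).$$

By (4.4), $a(v_{k+2})\le\sigma a(u_k)+O(\varepsilon)\le a_0$. Thus $k+2$ has type 2, with gain $c'+O(\varepsilon)$. Formula (4.5) follows from (4.7) with $\omega=c^2/c'^2$.

Finally, $\|s^{k+1}\|=(1+O(\varepsilon))\alpha$ and $\|s^{k+2}\|=(1+O(\varepsilon))\Delta\|s^{k+1}\|/q_2$. This proves (4.6).

(b) Now $r_k\asymp\delta/t_{k-1}^2$, so $\delta/r_k=O(\varepsilon^2)$ and $r_k=O(\varepsilon^2)$. By (2.6),

$$t_{k+1}=(1+O(\varepsilon^2))r_k,\qquad\angle(v_{k+1},v)=O(\varepsilon).$$

Therefore $\lambda_{k+2}=q_1+O(\varepsilon^4)$ and $1/r_{k+1}=t_k^2/t_{k+1}=O(\varepsilon^2\delta)$. The mirror image of (4.3) gives

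$$1/t_{k+2}=(1+O(\varepsilon))c'\delta/q_1 .$$

It follows that $\lambda_{k+3}=q_2+O(\delta^2)$ and $1/r_{k+2}=t_{k+1}^2/t_{k+2}=O(\varepsilon^4\delta)$. A second use of the same rule, together with (4.4), shows that $k+3$ has type 2, with $\angle(v_{k+3},v)=O(\varepsilon)$ and parameter $1+O(\varepsilon)$.

By (2.5), the three successive ratios of step norms have orders $t_{k-1}^2$, $t_{k+1}$ and $1$. Their product has order $t_{k-1}^2r_k=t_k\asymp\delta$. □

The next lemma shows that the run reaches the regime of Lemma 4.1.

**Lemma 4.2** *Under Assumption 4.1, some index has type 1 or type 2 with parameter $1+O(\varepsilon)$.*

*Proof* We first show that, uniformly for $k<K$,

$$L_k=\hat L_k+o(1),\qquad\angle(u_k,P_1d)+\angle(v_k,P_2d)=o(1).\tag{4.8}$$

For $k=0,1$ the errors are $O(\rho)$. Put $\chi_k=L_k-\hat L_k$ and $\zeta_k=\rho+e^{|\hat L_k|-\Lambda}$. Suppose that $|\chi_i|\le1$ for $i\le k$, where $1\le k\le K-2$. Then $|\log r_k|\le|\hat L_{k+1}|+3$. By (2.6), the two components of $\lambda_{k+1}s^{k+1}$ equal those of $p$ up to relative errors $O(\zeta_{k+1})$. So each component turns by an angle $O(\zeta_{k+1})$, and

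$$\chi_{k+1}=\chi_k-2\chi_{k-1}+O(\zeta_{k+1}).$$

Both $|\chi_{k+1}|$ and the accumulated angles are therefore at most $C\sum_{i<K}2^{(K-i)/2}\zeta_i$. By (2.8), $|\hat L_i|\le\Lambda/2$ unless $K-i$ is bounded. For the remaining $i<K$ we have $|\hat L_i|\le\Lambda-\mu$. The sum is thus

$$O\big(\Lambda(\rho+e^{-\Lambda/2})+e^{-\mu}\big)=o(1),$$

and (4.8) follows by induction.

By symmetry, assume $\hat L_K<0$. Then $\log r_{K-1}=\hat L_K+o(1)\le-\Lambda-\mu+o(1)$, so (4.3) applies at $k=K-1$. By (4.1), $|\hat L_{K-1}|\ge\mu$. There are two cases.

If $\hat L_{K-1}\ge\mu$, then $\lambda_K=q_2+O(\varepsilon^2)$ and $t_K=(1+O(\varepsilon^2))c\delta/q_2$, where $c=\|E_*u_K\|/\|u_K\|$. Also $r_K=O(\varepsilon^2\delta)$. By (4.3), $K+1$ has type 1 with parameter $1+O(\varepsilon)$.

If $\hat L_{K-1}\le-\mu$, then $K$ has type 1, and its parameter satisfies

$$\log z_0=\Lambda-|\hat L_{K-1}|+O(1)\ge\mu-O(1).$$

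For large parameters, (4.5) and its mirror image give $\log z'=2\log z+O(1)$. After $j$ applications of Lemma 4.1(a) we therefore have $\log z_j=2^j(\log z_0+O(1))$, and so

$$\log(z_j^2\delta)=2^{j+1}\Big((1-2^{-j-1})\Lambda-|\hat L_{K-1}|+O(1)\Big).$$

By (4.1), the modulus of this number exceeds $\mu>2\log(1/\varepsilon)$. Thus (a) or (b) of Lemma 4.1 applies at every stage. Since $z_j$ grows without bound under (a), case (b) eventually occurs. □

**Theorem 4.1** *Let Assumptions 2.1 and 4.1 hold, with $\delta\ne0$ and $\kappa<\kappa_*=(\sqrt2+\sqrt6)/2$. As $\rho\to0$ with $\mu\to\infty$,*

$$R_\pm=(1+o(1))\,\frac{(q_1-q_2)^{1/2}\,\|QD-DQ\|^{1/2}}{(q_1q_2)^{3/4}}=(1+o(1))\,\theta .$$

*In particular, the convergence is not R-superlinear. From some index on, the values $\lambda_k$ follow the pattern $q_1,q_1,q_2,q_2$ up to errors $o(1)$.*

*Proof* The inequality $\kappa<\kappa_*$ is equivalent to $\kappa^2-1<\sqrt2\kappa$. Choose $Z_1>1$ with $\kappa^2Z_1^2-1<Z_2$, where $Z_2=\sqrt2\kappa$.

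If an index of type 1 has parameter at most $Z_1$, then Lemma 4.1(a) applies, and the next parameter is at most

$$\max\{1,\kappa^2Z_1^2-1\}+O(\varepsilon)<Z_2 .$$

If an index of type 2 has parameter $z\le Z_2$, then $|1-z^2/\kappa^2|\le1$, and the next parameter is at most $1+O(\varepsilon)<Z_1$.

Starting from the index of Lemma 4.2, the two types therefore alternate forever, at intervals of two iterations. By (2.5), this gives the pattern of the $\lambda_k$.

The last assertion of Lemma 4.1 shows that the tangents $a(\cdot)$ are eventually $O(\varepsilon)$. By (4.4), the gains are eventually $1-O(\varepsilon)$. Multiplying (4.6) by its mirror image, we see that every four iterations multiply $\|s^k\|$ by

$$(1+O(\varepsilon))\frac{\Delta^2\delta}{q_1^2q_2}\cdot\frac{\Delta^2\delta}{q_2^2q_1}=(1+O(\varepsilon))\theta^4 .$$

The bound $\|s^{k+1}\|\le C\|s^k\|$ controls the intermediate indices from both sides. Since $\|e^k\|\asymp\|s^k\|$, the result follows. □

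For larger $\kappa$ the parameters can escape. Suppose that $|S|=2$. Then $c=\omega=1$, and the leading terms of (4.5) and its mirror image are

$$\phi_1(z)=|1-\kappa^2z^2|,\qquad\phi_2(z)=|1-z^2/\kappa^2|.$$

For $i=1,2$, let $w^{(i)}_0=1$, and generate $w_j^{(i)}$ by applying $\phi_i,\phi_{3-i},\phi_i,\dots$ in turn. Call $\kappa$ *escaping* if both sequences tend to infinity. In that case $\log w^{(i)}_{j+1}=2\log w^{(i)}_j+O(1)$ for large $j$, so the limits

$$G_i=\lim_{j\to\infty}2^{-j}\log w_j^{(i)}$$

exist and are positive.

Every $\kappa\ge5/2$ is escaping. Indeed, $\phi_2(1)\ge0.84$, and for $z\ge0.84$ we have

$$\phi_2(\phi_1(z))\ge(2.5z^2-0.4)^2-1\ge z+0.02 .$$

**Theorem 4.2** *Let Assumption 2.1 hold, with $|S|=2$, $\delta\ne0$ and $\kappa$ escaping. Fix $\eta>0$. Let $\rho\to0$ in such a way that $\mu\to\infty$ and both numbers $\log_2(\Lambda/G_i)$ stay at distance at least $\eta$ from the integers. Then*

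$$R_\pm=\delta^{1/2}\exp\left(\frac{(1+o(1))\Lambda}{4\log_2\Lambda}\right).$$

*In particular, the convergence is not R-superlinear, and $R_-/\theta\to\infty$.*

*Proof* Start at an index of type $i$ with parameter $z_0=1+O(\varepsilon)$, and let $z_j$ be the subsequent parameters. Fix a large $J$. The first $J$ moves fall under Lemma 4.1(a), and $z_J=w_J^{(i)}+O(\varepsilon)$. As long as (a) continues to apply,

$$|2^{-j}\log z_j-2^{-J}\log z_J|\le C2^{-J}\qquad(j\ge J).$$

If $J$ is large and then $\rho$ is small, it follows that

$$2^{-\eta/2}\le\frac{\log z_j}{2^jG_i}\le2^{\eta/2}\qquad(j\ge J).$$

Put $N_i=\lceil\log_2(\Lambda/G_i)\rceil$. Then $2\log z_j\le2^{-\eta/2}\Lambda$ for $j<N_i-1$, whereas $2\log z_j\ge2^{\eta/2}\Lambda$ for $j=N_i-1$. Since $\log(1/\varepsilon)=o(\Lambda)$, exactly $N_i-1$ moves of kind (a) are followed by one move of kind (b).

This excursion takes $2N_i+1$ iterations and multiplies $\|s^k\|$ by $\delta^{N_i}e^{O(N_i)}$. It ends with parameter $1+O(\varepsilon)$, where the constant is that of Lemma 4.1(b). By Lemma 4.2, the tail of the run is a succession of such excursions. On each of them, the mean change of $\log\|s^k\|$ per iteration is

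$$-\frac{N_i\Lambda}{2N_i+1}+O(1)=-\frac\Lambda2+\frac{\Lambda}{4N_i+2}+O(1).$$

For fixed $\rho$ the excursions have bounded length. Since $N_i=\log_2\Lambda+O(1)$, the result follows. □

## 5 Resonances and an Example

It remains to show that the condition $\mu\to\infty$ is typical. We use the following consequence of the Skolem–Mahler–Lech theorem [6]: a nonzero complex linear recurrence sequence has finitely many zeros if its characteristic roots are nonzero and no quotient of two distinct roots is a root of unity.

**Proposition 5.1** *Fix $h>0$ and $\lambda_0\notin\{q_1,q_2\}$.*

(i) *If $d$ is random with a density on $R^S$, then $\Pr\{\mu(\Lambda)\le h\}\to0$ as $\Lambda\to\infty$.*

(ii) *For each fixed $d$ as in Assumption 2.1(ii), the set of $\Lambda$ with $\mu(\Lambda)\le h$ has logarithmic density zero. That is, the integral of $1/\Lambda$ over its intersection with $[\Lambda_0,X]$ is $o(\log X)$, for any fixed large $\Lambda_0$.*

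*Proof* Let $\alpha_0=\alpha_1=1$ and $\alpha_{k+1}=\alpha_k-2\alpha_{k-1}$. These are odd integers. The characteristic roots $(1\pm\sqrt{-7})/2$ have modulus $\sqrt2$. Their quotient $(-3+\sqrt{-7})/4$ is not an algebraic integer, so it is not a root of unity. Applying the quoted theorem to $\alpha_k-l$ for each integer $l$ shows that $|\alpha_k|\to\infty$.

(i) The variable $\hat L_0$ has a density. It therefore suffices to fix a compact interval $I\not\ni0$ and to show that $\{\hat L_0\in I:\mu\le h\}$ has Lebesgue measure $o(1)$. Estimate (2.8) is uniform on $I$.

Let $U$ be the closed $h$-neighborhood of $\{\pm(1-2^{-j})\Lambda:j\ge0\}$. If $\mu\le h$, then $\hat L_k\in U$ for one of boundedly many indices $k=2\log_2\Lambda+O(1)$. Because the numbers $2^{-j}\Lambda$ form a geometric sequence, $U$ meets any interval of length $X\ge2$ in measure $O(\log X)$, uniformly in $\Lambda$.

By (2.7), $\hat L_k$ is an affine function of $\hat L_0$ with slope $\alpha_k$. Each of these indices therefore contributes measure $O(\log|\alpha_k|/|\alpha_k|)=o(1)$.

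(ii) For $\Lambda\in[2^i,2^{i+1}]$ we have $K=2i+O(1)$. Apart from the term $j=0$, the terms in (4.1) are at most $h$ only on $O(i)$ intervals of bounded length in this range. Their contribution to the integral is $O(i2^{-i})$, which is summable.

The term $j=0$ matters only if $|\hat L_{K-1}|\le h$. If $|\hat L_k|\le h$ and $k$ is large, then $|\hat L_{k+1}|\asymp2^{k/2}$. For each fixed $l\ge1$, it follows that $\hat L_{k+l}=\alpha_{l-1}\hat L_{k+1}+O(1)$ has large modulus. Thus the gaps between indices with $|\hat L_k|\le h$ tend to infinity, and only a set of values $i$ of density zero is affected. □

The additional condition in Theorem 4.2 excludes a set of $\Lambda$ of logarithmic density at most $4\eta$.

**Corollary 5.1** *Let Assumption 2.1(i) and (2.9) hold, with $\delta\ne0$ and $\kappa<\kappa_*$. Let $x^0=\bar x+\rho d$, where $d$ is random with a density on $R^S$. Then $R_-/\theta$ and $R_+/\theta$ tend to one in probability as $\rho\to0$.*

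*Proof* Assumptions 2.1 and 4.1 hold almost surely. By Proposition 5.1(i), every sequence $\rho\to0$ has a subsequence along which $\mu\to\infty$ almost surely. Along that subsequence, Theorem 4.1 gives almost sure convergence. □

*Example 5.1* Let the columns on $S$ be unit vectors with a common inner product $g\in(0,1)$. Then $q_1=1+(|S|-1)g$, $q_2=1-g$, and $V_1$ is spanned by $\mathbf 1$. Hence $\delta$ is the standard deviation of the diagonal entries of $D$.

Let $\varsigma$ be the standard deviation of the numbers $|x_i^*|^{-3/2}$, $i\in S$. If $\varsigma>0$, then

$$\theta=(1+o(1))\,\frac{|S|\,g\,\sqrt{\varsigma\rho}}{2\big((1+(|S|-1)g)(1-g)\big)^{3/4}} .$$

For two columns, the condition $\kappa<\kappa_*$ reads $g<\sqrt3-\sqrt2$. If instead all nonzero entries of $x^*$ are equal, then $\delta=0$, and Theorem 3.1 gives R-superlinear convergence under Assumption 2.1.

## 6 Final Remarks

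In the regimes treated here, a nonzero commutator between the Gram matrix and the Hessian of the penalty reduces the superlinear convergence of the BB method to linear convergence. The BB steplength still brings a large gain, since its convergence factor tends to zero with $\rho$. For a constant steplength $1/\lambda$, the spectral radius of the linearized iteration tends to $\max_i|1-q_i/\lambda|\ge(\kappa-1)/(\kappa+1)$.

The results are local and asymptotic in $\rho$. When $\delta\ne0$, we have only the upper bound of Theorem 3.1 for resonant runs, for nonescaping values of $\kappa$ in $[\kappa_*,5/2)$, and for supports of more than two elements with $\kappa\ge\kappa_*$. The exact factor in these cases remains open.
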